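# A Short Proof of Linear Convergence for Low-Rank Estimation with Approximate Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the minimization of a smooth loss over low-rank matrices by gradient descent with approximate singular value projections. The main theorem of Soltani and Hegde states that this method, called MAPLE, converges linearly at a rate that does not involve the spectrum of the optimum. Their argument adapts a case analysis for sparse vectors and transfers it to matrices by a trace inequality. We obtain the same error recursion, with the same constants, from one orthogonal splitting and the Eckart–Young theorem.

We also show that the published statement needs two corrections. Its interval of step sizes is too wide, and its constants rely on a property of the block Krylov projection that does not follow from the two guarantees listed for it. Under the listed guarantees alone, our argument still gives linear convergence with the same order of projected rank.

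## 1 Introduction

This paper concerns the rank-constrained program

$$\min_{L\in\mathbb R^{p\times p}} F(L)\qquad\text{s.t.}\qquad \operatorname{rank}(L)\le r^*, \tag{1}$$

where $F$ is strongly convex and smooth on low-rank matrices, with constants $m$ and $M$. Projected gradient descent for (1) computes a singular value decomposition (SVD) at every step. The MAPLE algorithm of Soltani and Hegde [1] uses a coarse block Krylov SVD (BKSVD) [2] instead, and projects to a rank $r$ larger than $r^*$. Their main result [1, Theorem 5] is the recursion

$$\|L^{t+1}-L^*\|_F\le\rho\,\|L^t-L^*\|_F+\nu\eta\,\|P_{J_t}\nabla F(L^*)\|_F ,$$

where $\rho<1$ is attainable for any ratio $M/m$ once $r$ is large enough. Our aim is a proof of this recursion that is short and complete.

### 1.1 Our contributions

***A short proof.*** We prove the recursion with the $\nu$, $\rho$ and $J_t$ of [1], for every positive step size, every initial point of rank at most $r$, and every $L^*$ of rank at most $r^*$ (Theorem 4). The only outside inputs are the Eckart–Young theorem and the published accuracy of BKSVD.

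***Two corrections.*** The claim $\rho<1$ is false for some of the step sizes allowed in [1], and we give the exact interval on which it holds. The recursion is true for BKSVD, the routine assumed in [1], but it can fail for a routine that has only the tail and per-vector guarantees listed there (Proposition 6).

***Weaker hypotheses.*** The same argument gives linear convergence for every routine with the per-vector guarantee when $r$ is of order $(M/m)^4r^*$. For BKSVD, order $(M/m)^2r^*$ suffices (Theorem 5).

### 1.2 Techniques

The difficulty is to show that the approximate projection $X$ of a matrix $A$ is not much farther from $L^*$ than $A$ is. We split the joint column space of $X$ and $L^*$ into the column space $U$ of $X$ and its orthogonal complement $W$. Let $u$ and $v$ be the norms of the components of $A-L^*$ in $U$ and $W$.

On $U$, a matrix of rank $r^*$ cannot cancel more than $r^*$ singular values of $X$, so $u$ pays for the other $r-r^*$. On $W$, which has dimension at most $r^*$, the matrix $A$ carries at most $r^*$ discarded singular values. Its component there therefore has norm at most $\theta u$, where $\theta$ is about $\sqrt{r^*/r}$. This gives

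$$\|X-L^*\|_F^2\le u^2+(v+\theta u)^2 ,$$

and the right side is $(1+O(\theta))(u^2+v^2)$. The singular vectors of $A$, $X$ and $L^*$ never have to be aligned.

## 2 Prior Work

The related analyses fall into three groups.

The first group starts from sparse vectors. Jain, Tewari and Kar [3] showed that projecting to a larger sparsity or rank removes the restriction on $M/m$. Li et al. [4] proved that exact thresholding expands squared distances by at most $1+2\sqrt{r^*/(r-r^*)}$. They treat vectors in three cases and pass to matrices by von Neumann's trace inequality. Shen and Li [5] found the sharp constant for vectors. Our splitting into $U$ and $W$ is a matrix analogue of their partition of supports, and the comparison of discarded with retained energy is already central in [4, 5].

The second group gives later arguments for the exact SVD. Foucart and Subramanian [6, Proposition 2] have a short direct proof from the trace inequality. Its factor, $1+4\sqrt{2r^*/(r+r^*)}$, is larger than the one needed here, and it bounds the error by all of $A-L^*$ rather than by a low-rank component. Liu and Barber [7] compute the relative concavity of thresholding for vectors, lift it to matrices, and obtain convergence when $r>(M/m)^2r^*$. Closest to us in method is Zhang [8, Lemma 3.2], who also reduces a rank-relaxation inequality to the Eckart–Young theorem. That argument needs the perturbation of $X$ to be orthogonal to both its row and column spaces. An approximate projection provides only the second orthogonality.

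The third group allows approximate projections. Becker, Cevher and Kyrillidis [9] and Hegde, Indyk and Schmidt [10] treat linear measurements under restricted isometry assumptions. Soltani and Hegde [1] handle general losses by modifying the three cases of [4]. The algorithm and the form of the theorem below are theirs. We know of no other proof of their recursion for approximate projections.

## 3 Algorithm and Analysis

We first fix notation and state the results. Complete proofs are in the appendix, and the proof of the main theorem occupies only Section A.1.

### 3.1 Preliminaries

Throughout, $1\le r^*<r<p$ and $0\le\epsilon<1$. We write $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$ for the singular values of $Y$, padded with zeros, and $\operatorname{col}(Y)$ for its column space. For a subspace $W\subseteq\mathbb R^p$, the orthogonal projector $P_W$ acts on matrices from the left.

The Eckart–Young theorem [11] states that

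$$\|Y-B\|_F^2\ge\sum_{i>k}\sigma_i^2(Y)\qquad\text{if }\operatorname{rank}(B)\le k. \tag{2}$$

Taking $B=P_WY$ and using Pythagoras' theorem gives

$$\|P_WY\|_F^2\le\sum_{i\le k}\sigma_i^2(Y)\qquad\text{if }\dim W\le k. \tag{3}$$

**Definition 1 (RSC/RSS).** A differentiable function $F$ is restricted strongly convex and smooth at rank $s$, with constants $0<m\le M$, if

$$\frac m2\|L_2-L_1\|_F^2\le F(L_2)-F(L_1)-\langle\nabla F(L_1),L_2-L_1\rangle\le\frac M2\|L_2-L_1\|_F^2$$

whenever $L_1$ and $L_2$ have rank at most $s$.

This is the indexing used in the proofs of [1]. As there, we take $s=2r+r^*$. We write $\kappa=M/m$, which is unrelated to the condition number of $L^*$.

An approximate projection is a map $\mathcal T(A)=ZZ^TA$, where $Z=[z_1,\dots,z_r]$ has orthonormal columns and depends on $A$. Given a step size $\eta$ and an initial point $L^0$ (zero in the pseudocode of [1]), MAPLE iterates

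$$L^{t+1}=\mathcal T\big(L^t-\eta\nabla F(L^t)\big).$$

The analysis in [1] takes $\mathcal T$ to be BKSVD. Musco and Musco [2, Theorem 1] prove that, after $O(\log p/\sqrt{\epsilon'})$ Krylov iterations, its output satisfies the following tail, per-vector and spectral guarantees with high probability:

$$\|A-\mathcal T(A)\|_F^2\le(1+\epsilon')^2\sum_{i>r}\sigma_i^2(A), \tag{4}$$

$$\big|\sigma_i^2(A)-\|A^Tz_i\|_2^2\big|\le\epsilon'\sigma_{r+1}^2(A)\qquad(1\le i\le r), \tag{5}$$

$$\|A-\mathcal T(A)\|_2\le(1+\epsilon')\,\sigma_{r+1}(A). \tag{6}$$

As in [1], the results below are deterministic and apply to each iteration in which the call to $\mathcal T$ succeeds. We use one property: the retained singular values are nearly as large as the discarded ones.

**Definition 2.** The projection $\mathcal T$ is *$\epsilon$-ordered* if $\sigma_r^2(\mathcal T(A))\ge(1-\epsilon)\|A-\mathcal T(A)\|_2^2$ for each input $A$.

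The exact SVD is $0$-ordered, and BKSVD with $\epsilon'=\epsilon/3$ is $\epsilon$-ordered. Indeed, the final steps of [2, Algorithm 2] make $Z^TAA^TZ$ diagonal, so (5) and (6) give

$$\sigma_r^2(\mathcal T(A))=\min_i\|A^Tz_i\|_2^2\ge\frac{1-\epsilon'}{(1+\epsilon')^2}\|A-\mathcal T(A)\|_2^2\ge(1-3\epsilon')\|A-\mathcal T(A)\|_2^2 .$$

The factor $3$ is absorbed in the iteration count $\Theta(\log p/\sqrt\epsilon)$ prescribed in [1].

The following lemma is the core of the proof.

**Lemma 3.** *Let $X=ZZ^TA$, where $Z$ has orthonormal columns, and let $\theta\ge0$ satisfy*

$$\sum_{i\le r^*}\sigma_i^2(A-X)\le\theta^2\sum_{i>r^*}\sigma_i^2(X). \tag{7}$$

*Then, for every $L^*$ of rank at most $r^*$ and every subspace $J\supseteq\operatorname{col}(X)+\operatorname{col}(L^*)$,*

$$\|X-L^*\|_F^2\le(1+\theta+\theta^2)\,\|P_J(A-L^*)\|_F^2 .$$

*Proof sketch.* In the notation of Section 1.2, the left side of (7) is at least $\|P_WA\|_F^2$ by (3), and the right side is at most $\theta^2u^2$ by (2). Pythagoras' theorem on $U\oplus W$ finishes the argument.

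Combining the lemma with the contraction of a gradient step gives the main theorem.

**Theorem 4 (Linear convergence of MAPLE).** *Let $F$ satisfy RSC/RSS at rank $2r+r^*$, and let $\mathcal T$ be BKSVD as above or any other $\epsilon$-ordered projection. Suppose that $r>\frac{C_1}{1-\epsilon}\kappa^4r^*$ with $C_1=4$, and that $\operatorname{rank}(L^0)\le r$. Let $L^*$ be any matrix of rank at most $r^*$, for example a solution of (1). Put*

$$J_t=\operatorname{col}(L^t)+\operatorname{col}(L^{t+1})+\operatorname{col}(L^*),$$

$$\nu=\sqrt{1+\frac{2}{\sqrt{1-\epsilon}}\frac{\sqrt{r^*}}{\sqrt{r-r^*}}},\qquad \rho=\nu\sqrt{1+M^2\eta^2-2m\eta}.$$

*Then, for every $\eta>0$ and $t\ge0$,*

$$\|L^{t+1}-L^*\|_F\le\rho\,\|L^t-L^*\|_F+\nu\eta\,\|P_{J_t}\nabla F(L^*)\|_F . \tag{8}$$

*Moreover, $\rho<1$ if and only if $\eta$ lies in the nonempty interval*

$$\Big|\eta-\frac m{M^2}\Big|<\frac m{M^2}\sqrt{1-\kappa^2(1-\nu^{-2})}. \tag{9}$$

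### 3.2 Discussion: Simplifications and Corrections

**What is removed.** The proof needs no reduction to vectors, no trace inequality, no case distinction and no auxiliary maximization. It also settles a point left unaddressed in [1], where the expansion bound is applied to $P_{J_t}A$ although $\mathcal T$ is run on the full gradient step $A$. In Lemma 3 the projector $P_J$ appears at no extra cost.

**The step size.** The statement in [1] claims $\rho<1$ throughout an interval of the form $\frac{1-\sqrt{\alpha'}}M\le\eta\le\frac{1+\sqrt{\alpha'}}m$. Such an interval contains $\eta=1/m$, where $\rho=\nu\sqrt{\kappa^2-1}$. This exceeds $1$ whenever $\kappa\ge\sqrt2$.

The algorithm can in fact diverge at this step size. Take $L^*=e_1e_1^T$, $L^0=0$ and

$$F(L)=\frac m2\|L-L^*\|_F^2+\frac{M-m}2(L_{11}-1)^2 .$$

Every gradient step is a multiple of $L^*$, on which $\mathcal T$ is exact by (4). The error is multiplied by $1-\kappa$ at each iteration, so it grows when $\kappa>2$. The printed interval must therefore be replaced, and (9) is the largest one on which $\rho<1$.

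**The accuracy parameter.** One may also call BKSVD with $\epsilon'=\epsilon$ itself. Let $\delta=(\nu^2-1)/2$. The computation after Definition 2 then yields (7) with $\theta=(1+\epsilon)\delta$, and $\theta+\theta^2\le2\delta$ once $\delta\le(1-\epsilon)/4$. So Theorem 4 holds with the same proof for $C_1=17/(1-\epsilon)^2$.

**Other projections.** It is remarked in [1] that any routine satisfying (4) and (5) can replace BKSVD. Part (b) below confirms this as far as linear convergence is concerned. Part (a) extends to approximate projections the order of $r$ known for the exact SVD [3, 7].

**Theorem 5.** *Let $F$, $L^0$, $L^*$ and $J_t$ be as in Theorem 4, and let $\eta=2/(M+m)$. Assume one of the following:*

*(a) $\mathcal T$ is $\epsilon$-ordered and $r\ge\big(1+\frac{\kappa^2}{1-\epsilon}\big)r^*$;*

*(b) $\mathcal T$ satisfies the per-vector guarantee (5) with $\epsilon'=\epsilon$, and $r\ge\frac5{1-\epsilon}\kappa^4r^*$.*

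*Then*

$$\|L^{t+1}-L^*\|_F\le\Big(1-\frac1\kappa\Big)\|L^t-L^*\|_F+\frac2M\|P_{J_t}\nabla F(L^*)\|_F .$$

This contraction factor is never worse than $\rho$, since $\rho\ge\sqrt{1-\kappa^{-2}}$ for every step size. After iterating, the gradient term has coefficient $2/m$. This is at most twice the coefficient $\nu\eta/(1-\rho)$ obtained from (8), since $\rho\ge1-m\eta$.

The exact constants of (8), however, do not follow from (4) and (5). The proof in [1] compares the smallest retained value with the largest discarded one, as Definition 2 does, and attributes the comparison to (5). But (5) allows a discarded value to be much larger than $\sigma_{r+1}(A)$.

**Proposition 6.** *Let $\epsilon=\epsilon'=1/2$, $r^*=1$ and $r=s^4$, where $s\ge7$ is an integer. There is a projection satisfying (4) and (5) for which (8) fails at $t=0$, with $m=M=1$ and $\rho<1$, in each of these settings:*

*(i) $L^*$ solves (1) and $L^0$ has rank $r$;*

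*(ii) $L^0=0$ and $L^*$ is a rank-one comparison matrix.*

Both settings are within the claims of [1], which allows any initialization and any low-rank $L^*$. Since $s$ is arbitrary, enlarging $C_1$ does not help.

## Appendix: Proofs

### A.1 Proofs for Section 3.1

**Proof of Lemma 3.** Let $U=\operatorname{col}(X)$, and let $W$ be the orthogonal complement of $U$ in $U+\operatorname{col}(L^*)$. Then $\dim W\le r^*$ and $P_WX=0$. Since $U\subseteq\operatorname{col}(Z)$, we also have $P_UA=P_UX=X$. Set

$$u=\|P_U(A-L^*)\|_F=\|X-P_UL^*\|_F,\qquad v=\|P_W(A-L^*)\|_F .$$

Apply (3), then (7), then (2) with $B=P_UL^*$:

$$\|P_WA\|_F^2=\|P_W(A-X)\|_F^2\le\sum_{i\le r^*}\sigma_i^2(A-X)\le\theta^2\sum_{i>r^*}\sigma_i^2(X)\le\theta^2u^2 .$$

Hence $\|P_WL^*\|_F\le v+\theta u$. The columns of $X-L^*$ lie in $U\oplus W$, and $2uv\le u^2+v^2$, so

$$\|X-L^*\|_F^2=u^2+\|P_WL^*\|_F^2\le u^2+(v+\theta u)^2\le(1+\theta+\theta^2)(u^2+v^2).$$

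Finally, $u^2+v^2\le\|P_J(A-L^*)\|_F^2$ because $U\oplus W\subseteq J$. ∎

We also need the textbook contraction of a gradient step (see [12, Section 2.1]), applied on a subspace. For completeness we include a folklore proof.

**Lemma 7.** *Let $F$ satisfy RSC/RSS at rank $2r+r^*$, let $\dim J\le2r+r^*$, and let $S=\{L:\operatorname{col}(L)\subseteq J\}$. For $\eta>0$, the map $G(L)=L-\eta P_J\nabla F(L)$ is $q$-Lipschitz on $S$, where*

$$q=\max\{|1-\eta m|,|1-\eta M|\}\le\sqrt{1+M^2\eta^2-2m\eta}.$$

*Proof.* On the linear space $S$, the map $G$ is the gradient of $\phi=\frac12\|\cdot\|_F^2-\eta F$. Every matrix in $S$ has rank at most $2r+r^*$. By Definition 1, for $Y,L\in S$ the remainder

$$D(Y,L)=\phi(Y)-\phi(L)-\langle G(L),Y-L\rangle$$

satisfies $|D(Y,L)|\le\frac q2\|Y-L\|_F^2$.

Let $L_1,L_2\in S$ and $\Delta=L_1-L_2$. For $H\in S$ with $\|H\|_F=\|\Delta\|_F$, put $Y_\pm=(L_1+L_2\pm H)/2$. Then

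$$\begin{aligned}\langle G(L_1)-G(L_2),H\rangle&=D(Y_+,L_2)-D(Y_-,L_2)-D(Y_+,L_1)+D(Y_-,L_1)\\&\le\frac q4\big(\|\Delta+H\|_F^2+\|\Delta-H\|_F^2\big)=q\|\Delta\|_F^2 .\end{aligned}$$

Maximizing over $H$ gives the Lipschitz bound. The bound on $q$ holds because $(1-\eta\mu)^2\le1-2m\eta+M^2\eta^2$ for $\mu\in\{m,M\}$. ∎

**Proof of Theorem 4.** Let $A=L^t-\eta\nabla F(L^t)$, $X=L^{t+1}$ and $J=J_t$. Then $\dim J\le 2r+r^*$ and

$$P_J(A-L^*)=G(L^t)-G(L^*)-\eta P_J\nabla F(L^*).$$

So whenever (7) holds, Lemmas 3 and 7 give

$$\|L^{t+1}-L^*\|_F\le\sqrt{1+\theta+\theta^2}\,\Big(q\,\|L^t-L^*\|_F+\eta\,\|P_{J_t}\nabla F(L^*)\|_F\Big). \tag{10}$$

Put $\delta=\sqrt{r^*/((1-\epsilon)(r-r^*))}$, so that $\nu^2=1+2\delta$. Since $\mathcal T$ is $\epsilon$-ordered,

$$\sum_{i\le r^*}\sigma_i^2(A-X)\le\frac{r^*}{1-\epsilon}\sigma_r^2(X)=\delta^2(r-r^*)\,\sigma_r^2(X)\le\delta^2\sum_{i>r^*}\sigma_i^2(X). \tag{11}$$

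Thus (7) holds with $\theta=\delta$. The hypothesis on $r$ gives $\delta^{-2}>4\kappa^4-1$. In particular $\delta<1$, so $1+\delta+\delta^2\le\nu^2$, and (10) implies (8).

For the last claim, completing the square gives

$$\rho^2=\nu^2\Big(1-\kappa^{-2}+M^2\big(\eta-m/M^2\big)^2\Big),$$

so $\rho<1$ is equivalent to (9). The quantity under the root in (9) is positive exactly when $2\delta(\kappa^2-1)<1$. This holds because $\delta^{-2}>4\kappa^4-1>4(\kappa^2-1)^2$. ∎

### A.2 Proofs for Section 3.2

Nothing in this section is needed for Theorem 4.

**Proof of Theorem 5.** Here $q=(\kappa-1)/(\kappa+1)$. It suffices to verify (7) with $\theta=1/\kappa$. The prefactor in (10) is then at most $1+1/\kappa$, and

$$(1+1/\kappa)\,q=1-1/\kappa,\qquad(1+1/\kappa)\,\eta=2/M .$$

In case (a) we have $\delta\le1/\kappa$, so (11) suffices.

In case (b), write $k=r^*$, $\lambda_i=\sigma_i^2(A)$ and $\lambda=\lambda_{r+1}$. Put

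$$n=(1-\epsilon)r-k\ge4\kappa^4k,\qquad j=k+\lfloor\sqrt{kn}\rfloor .$$

Since $n\ge4k$, we have $j<r$ and $k+j\le2\sqrt{kn}$.

For the right side of (7), use $\|X\|_F^2=\sum_{i\le r}\|A^Tz_i\|_2^2$, the guarantee (5), and $\sigma_i(X)\le\sigma_i(A)$:

$$\begin{aligned}\sum_{i>k}\sigma_i^2(X)&\ge\sum_{k<i\le r}\lambda_i-r\epsilon\lambda=\sum_{k<i\le r}(\lambda_i-\lambda)+n\lambda\\&\ge\sqrt{kn}\,(\lambda_{j+1}-\lambda)+n\lambda .\end{aligned} \tag{12}$$

Let $h$ denote the left side of (7). Let $V$ be spanned by the leading $k$ left singular vectors of $A-X$, omitting any with singular value zero. Then $V\perp\operatorname{col}(Z)$ and $\|P_VA\|_F^2=h$. Apply (3) to $A$ and the subspace $\operatorname{span}(z_1,\dots,z_j)\oplus V$. Together with (5), this gives

$$\sum_{i\le j}(\lambda_i-\epsilon\lambda)+h\le\sum_{i\le j+k}\lambda_i .$$

Therefore

$$h\le k\lambda_{j+1}+j\lambda\le k(\lambda_{j+1}-\lambda)+2\sqrt{kn}\,\lambda .$$

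Comparing with (12), we see that (7) holds with $\theta^2=2\sqrt{k/n}\le\kappa^{-2}$. ∎

**Proof of Proposition 6.** Let $p=1+r+s^2$, and index coordinates from $0$. Put

$$A=\operatorname{diag}(a_0,\dots,a_{p-1}),\qquad a_i=\sqrt{\max\{1,\ s^2-i/2\}} .$$

On this input, let $\mathcal T$ choose $z_i=e_i$ for $1\le i\le r$, so that it misses the top direction $e_0$. On all other inputs, let it be the exact SVD. Then $A=sE+X+N$, where $E=e_0e_0^T$, $X=\mathcal T(A)$, and $N$ is the projector onto the last $s^2$ coordinates.

We have $\sigma_{r+1}(A)=1$ and $0\le a_{i-1}^2-a_i^2\le1/2$, so (5) holds. Also $\|A-X\|_F^2=2s^2\le\frac94(s^2+1)$, so (4) holds. Finally,

$$d:=\|X\|_F^2\le r+\sum_{i=1}^{2s^2}(s^2-i/2)\le2s^4 .$$

Take $L^*=s^2E$ in both settings.

(i) Let $F(L)=\frac12\|L-L^*-sN\|_F^2$, which $L^*$ minimizes among matrices of rank at most one by (2). Let $\eta=1/s$ and $L^0=X/(1-\eta)$. The gradient step is $A$, and $P_{J_0}\nabla F(L^*)=0$. Here $\rho=\nu(1-1/s)$.

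(ii) Let $F(L)=\frac12\|L-A\|_F^2$, $\eta=1$ and $L^0=0$. The gradient step is again $A$, and $\rho=0$.

In both settings $L^1=X$, and (8) reads $d+s^4\le\nu^2\big(d+(s^2-s)^2\big)$. For $s\ge7$, however,

$$\frac{d+s^4}{d+(s^2-s)^2}\ge1+\frac{2s^3-s^2}{3s^4}\ge1+\frac1{2s}>1+\frac3{s^2}\ge1+\frac{2\sqrt2}{\sqrt{s^4-1}}=\nu^2 .$$

So (8) fails. The same chain gives $\nu<1+1/s$, and hence $\rho<1$ in setting (i). ∎
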